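# The Price of Lipschitz Continuity by Construction for Neural Networks and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Architectures that are Lipschitz continuous by construction are known to be universal approximators, but the general constructions have size exponential in the dimension. We ask whether any architecture can enforce a Lipschitz bound and still approximate, at polynomial size, the Lipschitz functions that ordinary networks compute at polynomial size. Unless $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, every such architecture loses a factor $d^{1/2-o(1)}$ in the Euclidean Lipschitz constant in dimension $d$, whatever its layers and whatever its certificate. The result is sharp in two ways: Gaussian smoothing attains this exponent, and if the inclusion holds then no loss is needed. The exponent is $\max\{1/2,1/p\}$ in the $\ell_p$ norm. For Transformers with Wasserstein-1 control of the context, the loss is almost linear in the number of tokens. We also obtain classification tasks that a small 1-Lipschitz network solves with margin $d^{1/2-\varepsilon}$, but on which a given sound verifier cannot certify any polynomial-size model noticeably better than chance at radius $d^{\varepsilon}$.

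## 1. Introduction

A bound on the Lipschitz constant turns a classification margin into a guarantee of robustness. Since the constant of a trained network is hard to compute, much work has gone into architectures that satisfy a prescribed bound for every value of their parameters. The basic question about these architectures is how much expressivity they give up.

Furuya, Murari and Schönlieb (2026) proved that gradient-descent-type Transformers approximate every scalar in-context map that is Lipschitz in the query and, for the Wasserstein-1 distance, in the context. Their theorem has no size bound, and it imposes the prescribed constants by intersecting the model class with the target class. They ask for layers with explicit and tractable bounds. For Euclidean inputs, Goujon (2026) and Murari, Furuya and Schönlieb (2026) have since proved universality under explicit norm constraints, including for vector-valued maps. The latter work uses size $O(\varepsilon^{-(d+2)})$ in width and depth for accuracy $\varepsilon$.

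Exponential size is unavoidable for arbitrary Lipschitz targets. The relevant comparison is therefore with unconstrained networks:

> If a 1-Lipschitz function is computed by a small ordinary network, can it be approximated by a small model that is Lipschitz by construction?

Hardness of verification does not answer this question. In the standard reductions, an unsatisfiable formula gives a network that computes the zero function in a disguised way, and the zero function has a trivial certified model. A negative answer needs functions all of whose small approximations are hard to certify.

We construct such functions and determine the exponent of the unavoidable loss. The lower bound makes no assumption on the form of the layers.

### 1.1. Related work

**Lipschitz-constrained networks and Transformers.** Universality results include those of Anil et al. (2019), Murari et al. (2025), and the three papers above. Depth bounds for particular layer types appear in *Depth Bounds for 1-Lipschitz Neural Networks* (2027). Brau et al. (2026) survey the area. These results concern fixed families of layers, whereas we quantify over all efficiently computable architectures.

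**Hardness of certification and of robust classification.** Verifying a given network and estimating its Lipschitz constant are hard (Katz et al., 2017; Virmaux and Scaman, 2018; Jordan and Dimakis, 2020). Interval-certifiable approximations exist (Baader et al., 2020) but are hard to construct (Wang et al., 2022). Bubeck et al. (2019) and Degwekar et al. (2019) give tasks on which robust classifiers are hard to learn or to compute. We follow the latter in building tasks from error-correcting codes. In our tasks a small robust classifier exists, and it is a small *certifiable* one that does not.

**Randomized smoothing.** Our upper bound is the standard Gaussian smoothing estimate (Cohen et al., 2019; Salman et al., 2019). A similar mechanism underlies the protocol of Goldreich and Goldwasser (2000) for lattice problems. Dimension-dependent limitations of smoothing itself are known (Blum et al., 2020; Yang et al., 2020). We show that no efficient method improves on its worst-case exponent.

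**Algebraic tools.** We take the idea of encoding an assignment by power sums, and reading it from the roots of a recurrence, from the polynomial-factor hardness proof for the closest vector problem by OpenAI (2026). That work is cited from memory, and no statement from it is used. The substitution in Lemma 13 comes from Parvaresh and Vardy (2005) and Guruswami et al. (2009), and the decoder uses error locators as in Welch and Berlekamp (1986). The encoding of clauses by periodic points is related to the roots of unity of Plaisted (1984).

### 1.2. Contributions

- **A sharp threshold for all architectures.** In $\ell_p^d$, polynomial-size universality requires giving up a factor $d^{\max\{1/2,1/p\}-o(1)}$ in the Lipschitz constant, and this exponent suffices. The complexity assumption behind the lower bound is also necessary.
- **Transformers.** Under the same assumption, a certified context constant that is independent of the token count is incompatible with polynomial-size universality, already for targets with one attention layer.
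- **Robustness that cannot be certified.** The lower bound extends to all sound pointwise verifiers, including those that are handed a proof for each input.
- **A decodable gap reduction.** The main tool is a self-contained reduction from 3SAT to binary codes. It has an almost linear gap, and it supplies an efficient Lipschitz separator whenever the formula is unsatisfiable.

## 2. Preliminary

### 2.1. Notation

We write $\operatorname{osc}f=\sup f-\inf f$ and $t_+=\max\{t,0\}$. For $1\le p\le\infty$ we set
$$\alpha(p):=\max\{1/2,\,1/p\}.$$
We identify $\mathbb F_2^d$ with $\{0,1\}^d$, so that $\|x-x'\|_1$ is the Hamming distance. We write $\mathcal P([0,1])$ for the probability measures on $[0,1]$ with the Wasserstein distance $W_1$. The subset $\mathcal P_d$ consists of the empirical measures of $d$ tokens.

### 2.2. Size and efficient computation

The *size* of a network is the length of its binary description, with rational weights. It is at least the input dimension.

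An algorithm is *efficient* if it is computed by Boolean circuits of polynomial size. This includes bounded-error randomized polynomial time (Adleman, 1978). The class $\mathsf{NP}/\mathrm{poly}$ consists of the languages whose members have polynomially long proofs that an efficient algorithm can check. Our hypothesis is
$$\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}.\tag{H}$$
If (H) fails, the polynomial hierarchy collapses to its third level (Yap, 1983).

## 3. Lipschitz-by-construction architectures

### 3.1. Architectures and verifiers

Let $X_d$ be either $([0,1]^d,\|\cdot\|_p)$ or $(\mathcal P_d,W_1)$.

**Definition 1 (Architecture).** An *architecture with slack $\kappa(d)$* is a family of functions $M_\theta:X_d\to\mathbb R$, indexed by $d$ and by bit strings $\theta$, such that:

- (A) every $M_\theta$ is $\kappa(d)$-Lipschitz;
- (B) an efficient algorithm, given $\theta$, a rational input $x$, and an integer $t$ in unary, returns $M_\theta(x)$ up to error $1/t$.

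The definition covers normalized, orthogonal, residual, implicit and attention layers, as long as they can be evaluated efficiently from their stored parameters. It covers randomized smoothing. It also covers certification after training: let $\theta$ contain a network and a proof of its Lipschitz bound in any sound, efficiently checkable system, and put $M_\theta=0$ if the proof is invalid.

**Definition 2 (Efficient universality).** Fix $\delta\in(0,1/2)$. An architecture on $([0,1]^d,\|\cdot\|_p)$ is *efficiently universal* if every 1-Lipschitz ReLU network $f:[0,1]^d\to\mathbb R$ of size $S$ admits a parameter $\theta$ of length $S^{O(1)}$ with
$$\sup_x|M_\theta(x)-f(x)|\le\delta\operatorname{osc}f.$$

This is a weak requirement. Constant functions already achieve $\delta=1/2$, and we do not ask that $\theta$ can be found efficiently.

**Definition 3 (Verifier).** A *verifier for radius $\varrho(d)$* is a language $\mathcal S\in\mathsf{NP}/\mathrm{poly}$ of triples $(\theta,x,b)$, with $x\in\{0,1\}^d$ and $b\in\{0,1\}$, such that
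$$(\theta,x,0)\in\mathcal S\ \text{ and }\ (\theta,x',1)\in\mathcal S\quad\Longrightarrow\quad\|x-x'\|_2>\varrho(d).$$
For nonempty sets $C_0,C_1\subset\{0,1\}^d$, the *certified accuracy* of $\theta$ is
$$\operatorname{acc}(\theta):=\frac12\sum_{b\in\{0,1\}}\Pr_{x\in C_b}\big[(\theta,x,b)\in\mathcal S\big],$$
where $x$ is uniform in $C_b$.

Any sound, efficiently checkable way of proving that model $\theta$ outputs $b$ on the closed ball of radius $\varrho$ around $x$ defines a verifier. The model need not be Lipschitz.

### 3.2. Two constructions

**Lemma 4.** *Let $1\le p\le\infty$ and $\delta\in(0,1/2)$.*

1. *There is an efficiently universal architecture with slack $O\big(d^{\alpha(p)}\sqrt{\log(2d)}\big)$.*
2. *If (H) fails, there is one with slack $1$.*

The proof is in Appendix A.

## 4. Approximation result

### 4.1. Main result

**Theorem 5.** *Let $1\le p\le\infty$, $\delta\in(0,1/2)$ and $\gamma\ge0$.*

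1. *If $\gamma>\alpha(p)$, there is an efficiently universal architecture with slack $O(d^\gamma)$.*
2. *If $\gamma<\alpha(p)$, such an architecture exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$.*

The next theorem is set in the in-context framework of Furuya et al. (2026). Its targets do not depend on the query and belong to their class $\mathcal C_{1,1}$. We therefore fix the query and omit it.

**Theorem 6.** *Assume (H), and let $0\le\gamma<1$ and $\delta\in(0,1/2)$. There is a family of maps $\Lambda^*:\mathcal P([0,1])\to\mathbb R$, each associated with a context length $d$, with the following properties.*

1. *Each $\Lambda^*$ is 1-Lipschitz for $W_1$, has $\operatorname{osc}\Lambda^*\ge d^{-2}$, and is computed by a Transformer of size $d^{O(1)}$ with one attention layer.*
2. *For every architecture on $(\mathcal P_d,W_1)$ with slack $O(d^\gamma)$ and every $A\in\mathbb N$, the family has members with arbitrarily large $d$ such that*
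$$\sup_{\mu\in\mathcal P_d}|M_\theta(\mu)-\Lambda^*(\mu)|>\delta\operatorname{osc}\Lambda^*\qquad\text{whenever }|\theta|\le d^A.$$

With slack $O(d)$, smoothing approximates these targets at polynomial size (Appendix A).

**Theorem 7.** *Assume (H), and let $\varepsilon\in(0,1/2)$. There is a family of pairs of affine subspaces $C_0,C_1\subset\mathbb F_2^d$ with the following properties.*

1. *For each pair, some ReLU network of size $d^{O(1)}$ is 1-Lipschitz in the Euclidean norm, vanishes on $C_0$, and is at least $d^{1/2-\varepsilon}$ on $C_1$.*
2. *For every verifier for radius $d^\varepsilon$ and every $A\in\mathbb N$, the family has members with arbitrarily large $d$ such that*
$$\operatorname{acc}(\theta)<\tfrac12+d^{-A}\qquad\text{whenever }|\theta|\le d^A.$$

The cube has diameter $\sqrt d$ and its vertices are at distance at least $1$. Both the margin and the radius in Theorem 7 are thus extremal up to a factor $d^\varepsilon$.

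### 4.2. Proof of Theorems 5–7

We associate two classes with each formula. If the formula is unsatisfiable, a small Lipschitz network separates them. If it is satisfiable, one short vector translates the first class onto the second. Because that vector acts on every point, a certified model that is accurate on random samples is a proof of unsatisfiability.

A *formula of size $n$* has $n$ variables and $n$ clauses, each on three distinct variables. By padding, satisfiability of these formulas is NP-complete.

**Lemma 8 (Decodable gap reduction).** *Let $\varepsilon\in(0,1/2)$. For all large $n$ there are a power of four $d$, with $n\le d\le n^{O(1)}$, and an integer $R\in[d^{1-\varepsilon},d]$ such that the following holds. From a formula $\Phi$ of size $n$ one can compute in polynomial time a linear subspace $C_0\subset\mathbb F_2^d$ and a set $C_1$ that is empty or a coset of $C_0$. They satisfy:*

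1. *If $\Phi$ is satisfiable, $C_1$ contains a word of weight at most $d^\varepsilon$.*
2. *If $\Phi$ is unsatisfiable, a circuit of size $d^{O(1)}$ computes a function $g:\{0,1\}^d\to\{0,\dots,R\}$ that is 1-Lipschitz for the Hamming distance, with $g=0$ on $C_0$ and $g=R$ on $C_1$.*

We prove this in Section 4.3. The lemma implies that the nearest codeword problem is NP-hard to approximate within $d^{1-2\varepsilon}$. We make no priority claim for that consequence, which alone would not suffice here: we need the small circuit for $g$.

We call $(C_0,C_1)$ a *task* if it comes from an unsatisfiable formula and $C_1\ne\emptyset$.

**Lemma 9.** *The function $g$ extends to a ReLU network $\psi:\mathbb R^d\to[0,R]$ of size $d^{O(1)}$ that is 1-Lipschitz for $\|\cdot\|_1$.*

The proof is in Appendix B.

**Lemma 10.** *Let $\mathcal S\in\mathsf{NP}/\mathrm{poly}$ be a set of triples such that, for large $d$, the memberships $(\theta,x,0)\in\mathcal S$ and $(\theta,x',1)\in\mathcal S$ imply $\|x-x'\|_1>d^\varepsilon$. Suppose that, for some $A$, every task of sufficiently large dimension admits a $\theta$ with $|\theta|\le d^A$ and $\operatorname{acc}(\theta)\ge\frac12+d^{-A}$. Then (H) fails.*

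The proof is in Appendix C.

**Proof of Theorem 7.** Take the family of all tasks. The network $\psi/\sqrt d$ gives part 1, and Lemma 10 gives part 2. ∎

**Proof of Theorems 5 and 6.** Lemma 4 gives the existence statements. For the lower bounds, let $\alpha=\alpha(p)$ in Theorem 5 and $\alpha=1$ in Theorem 6. Apply Lemma 8 with $\varepsilon=(\alpha-\gamma)/3$.

We construct a map $T:\{0,1\}^d\to X_d$ and a rational number $\tau\ge d^{-O(1)}$, both depending only on $d$. For each task we also construct a 1-Lipschitz target $f$ of polynomial size, so that
$$f(Tx)=\tau g(x),\qquad\operatorname{osc}f=\tau R,\qquad\operatorname{dist}(Tx,Tx')\le2\tau d^{1-\alpha}\|x-x'\|_1.\tag{1}$$

*The case $p\le2$.* Take $T=\mathrm{id}$ and $f=\tau\psi$, where $\tau$ is the largest power of two not exceeding $d^{1/p-1}$. The claims follow from $\|z\|_p\le\|z\|_1\le d^{1-1/p}\|z\|_p$.

*The case $p>2$.* Let $U$ be the symmetric $\pm1$ Hadamard matrix with $U^2=dI$. Put
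$$Tx=\tfrac12\mathbf 1+\frac{Ux}{2d},\qquad f(u)=\tau\psi\big(2U(u-\tfrac12\mathbf 1)\big),$$
where $\tau$ is the largest power of two not exceeding $\frac12d^{1/p-3/2}$. Then $f$ is 1-Lipschitz, since
$$\|2Uz\|_1\le2d\|z\|_2\le2d^{3/2-1/p}\|z\|_p.$$
Also $\|Tx-Tx'\|_p\le\frac12d^{1/p-1}\|x-x'\|_1\le2\tau\sqrt d\,\|x-x'\|_1$.

*Contexts.* Let $Tx$ be the empirical measure of the tokens $(j-1+x_j)/d$ for $j=1,\dots,d$. Then $W_1(Tx,Tx')\le d^{-2}\|x-x'\|_1$. Define
$$\varphi_j(y)=\min\{1,(dy-j+1)_+\},\qquad u_j(\mu)=d\int\varphi_j\,\mathrm d\mu-(d-j).$$
Then $u(Tx)=x$. Every sum $\sum_j\pm\varphi_j$ is $d$-Lipschitz, so $\|u(\mu)-u(\mu')\|_1\le d^2W_1(\mu,\mu')$ for all $\mu,\mu'\in\mathcal P([0,1])$. Take $\tau=d^{-2}$ and $f=\Lambda^*=\tau\,\psi\circ u$. This map consists of a tokenwise MLP, one attention head with zero query matrix, and a final MLP.

*Conclusion.* Consider an architecture with slack $\kappa(d)=O(d^\gamma)$. Fix a rational $\delta'\in(\delta,1/2)$ and a positive rational $\eta\le\min\{\delta'-\delta,(1-2\delta')/4\}$. By (B), we can efficiently compute a number $v(\theta,x)$ within $\eta$ of $M_\theta(Tx)/(\tau R)$. Declare
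$$(\theta,x,0)\in\mathcal S\iff v(\theta,x)\le\delta',\qquad(\theta,x,1)\in\mathcal S\iff v(\theta,x)\ge1-\delta'.$$
If $x$ and $x'$ receive opposite labels, then $|M_\theta(Tx)-M_\theta(Tx')|\ge2\eta\tau R$. By (A) and (1),
$$\|x-x'\|_1\ge\frac{\eta R}{\kappa(d)\,d^{1-\alpha}}=\Omega(d^{2\varepsilon}),$$
which exceeds $d^\varepsilon$ for large $d$. Any $\theta$ with $\sup|M_\theta-f|\le\delta\operatorname{osc}f$ has $\operatorname{acc}(\theta)=1$. Under (H), Lemma 10 therefore yields, for every $A$, tasks of arbitrarily large dimension with no such $\theta$ of length at most $d^A$. ∎

### 4.3. Proof of Lemma 8

We first encode assignments as periodic points of polynomials. We then express periodicity by linear equations on power sums. Finally, we represent the power sums of a single point by a sparse word.

**Parameters.** Fix a large integer $m=m(\varepsilon)$, and let $s$ be the power of two with $n<s\le2n$. Set
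$$k=(s-1)\log_2s,\qquad h=n^m,\qquad H=h^m,\qquad R=\lfloor H/(8s^3)\rfloor.$$
Let $q$ be the least power of two with $q\ge3hmk$, and let $\mathbb K=\mathbb F_{q^k}$. This field contains $\mathbb F_{2^k}=\mathbb F_{s^{s-1}}$.

Choose distinct $a_1,\dots,a_n\in\mathbb F_s^\times$ and nonzero $\xi_i$ with $\xi_i^s=a_i\xi_i$. Since $\xi_i^{s^{s-1}}=a_i^{s-1}\xi_i=\xi_i$, we have $\xi_i\in\mathbb K$. The field can be constructed in polynomial time (Shoup, 1990). Its subfields and the $\xi_i$ are then found by solving $\mathbb F_2$-linear equations.

**Periodic points.** The maps $D_i(Y)=Y^s-a_iY$ are $\mathbb F_s$-linear, commute with each other, and satisfy $D_i\xi_j=(a_j-a_i)\xi_j$. For a clause $c$, let $D_c$ be the composition of the maps $D_i$ over its three variables. For each of the seven assignments $\beta$ to these variables that satisfy $c$, put
$$G_{c,\beta}(Y)=D_c(Y)+\xi_\beta,\qquad\xi_\beta=\sum_{i\in c}\beta_i\xi_i.$$
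This polynomial has degree $s^3$. Powers of maps denote iterates.

**Lemma 11.**

1. *If $w\in\{0,1\}^n$ restricts to $\beta$ on $c$, then $y=\sum_iw_i\xi_i$ satisfies $G_{c,\beta}^{s-1}(y)=y$.*
2. *If $y\in\overline{\mathbb K}$ is periodic for both $G_{c,\beta}$ and $G_{c',\beta'}$, then $\beta$ and $\beta'$ agree on their common variables.*

The proof is in Appendix D.

**Linear equations.** Let the index set $I$ consist of $0$ and all triples $(c,\beta,t)$ with $t\in\mathbb Z/(s-1)$. Let $\mathcal L$ be the space of tuples $(\lambda_\iota)_{\iota\in I}$ of linear functionals on $\mathbb K[Y]_{<H}$ such that, for all $c,\beta,t$,
$$\lambda_0=\sum_\beta\lambda_{c,\beta,0},\qquad\lambda_{c,\beta,t+1}(P)=\lambda_{c,\beta,t}(P\circ G_{c,\beta})\quad\text{whenever }s^3\deg P<H.\tag{2}$$
A functional on $\mathbb K[Y]$ is *recurrent of order at most $L$* if it vanishes on all multiples of some nonzero polynomial of degree at most $L$.

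**Lemma 12.** *Let $\Phi$ be unsatisfiable and $\lambda\in\mathcal L$. Suppose we are given a tuple $\tilde\lambda$ such that each $\tilde\lambda_\iota-\lambda_\iota$ is the restriction of a recurrent functional of order at most $2R$. Then $\lambda$ can be computed in polynomial time.*

The proof is in Appendix E.

**Sparse words.** Let $V=(V_0,\dots,V_{m-1})$ be variables. For a multi-index $\nu$, write $|\nu|_h=\sum_i\nu_ih^i$. For $0\le j<H$, let $V^{(j)}$ be the monomial whose exponents are the base-$h$ digits of $j$.

A *block* is a function $x:\mathbb F_q^m\to\mathbb K$. For $Q\in\mathbb K[V]$ put $\langle x,Q\rangle=\sum_vx(v)Q(v)$. The block *represents* a functional $\lambda$ on $\mathbb K[Y]_{<H}$ if
$$\langle x,V^\nu\rangle=\lambda(Y^{|\nu|_h})\qquad\text{for all }\nu\in\{0,\dots,3h-1\}^m\text{ with }|\nu|_h<H.$$
To measure the failure of this property, form a partial matrix with rows $j=0,\dots,R$ and columns $\nu\in\{0,\dots,2h-1\}^m$. When $j+|\nu|_h<H$, its entry is
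$$\langle x,V^{(j)}V^\nu\rangle-\lambda(Y^{j+|\nu|_h}).$$
The other entries are unspecified. Let $\rho(x,\lambda)$ be the least rank of a completion. If $x$ represents $\lambda$, then $\rho(x,\lambda)=0$.

**Lemma 13.**

1. *For every $y\in\mathbb K$, evaluation at $y$ is represented by a block with at most $q$ nonzero entries.*
2. *The number $\rho(x,\lambda)$ is computable in polynomial time, and it changes by at most one when one entry of $x$ changes.*
3. *From $x$ one can compute in polynomial time a functional $\tilde\lambda$ with the following property. Whenever $\rho(x,\lambda)\le R$, the difference $\tilde\lambda-\lambda$ is the restriction of a recurrent functional of order at most $2R$.*

The proof is in Appendix F.

**The two classes.** For $b\in\{0,1\}$, let $C_b$ consist of the tuples of blocks $(x_\iota)_{\iota\in I}$ that represent, block by block, some $\lambda\in\mathcal L$ with $\lambda_0(1)=b$. Write each field element in an $\mathbb F_2$-basis, and pad with zeros until the length $d$ is a power of four. All conditions are linear, so $C_0$ is a subspace, $C_1$ is empty or a coset of it, and both are computable.

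For large $n$ we have $q\le n^{m+2}$ and $4|I|k\log_2q\le n^4$. Hence
$$n^{m^2}\le d\le n^{m^2+2m+4},\qquad n^{m^2-4}\le R\le d,\qquad|I|\,q\,k\log_2q\le n^{m+6}.$$
Choose $m$ so large that $R\ge d^{1-\varepsilon}$ and $n^{m+6}\le d^\varepsilon$.

*Satisfiable formulas.* Let $w$ satisfy $\Phi$ and put $y=\sum_iw_i\xi_i$. Let $\lambda_0$ be evaluation at $y$. Let $\lambda_{c,\beta,t}$ be evaluation at $G_{c,\beta}^t(y)$ if $\beta=w|_c$, and zero otherwise. By Lemma 11(1), this tuple belongs to $\mathcal L$. Lemma 13(1) gives a word in $C_1$ with at most $|I|qk\log_2q\le d^\varepsilon$ nonzero bits.

*Unsatisfiable formulas.* Ignoring the padding bits, define
$$g(x)=\max_{\lambda\in\mathcal L,\ \lambda_0(1)=1}\Big(R-\max_{\iota\in I}\rho(x_\iota,\lambda_\iota)\Big)_+,$$
where an empty maximum is zero. By Lemma 13(2), $g$ is 1-Lipschitz. It equals $R$ on $C_1$.

Lemmas 13(3) and 12 together give a polynomial-time decoder that depends only on $x$ and $\Phi$. It returns $\lambda$ whenever $\lambda\in\mathcal L$ and $\max_\iota\rho(x_\iota,\lambda_\iota)\le R$. In particular, there is at most one such $\lambda$. For $x\in C_0$ this tuple has $\lambda_0(1)=0$, so $g(x)=0$.

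To compute $g(x)$, run the decoder for its polynomial time bound. If it returns some $\lambda\in\mathcal L$ with $\lambda_0(1)=1$, output the corresponding term of the maximum. Otherwise output zero. If $g(x)>0$, the decoder returns the maximizer. If $g(x)=0$, every possible output is zero. ∎

## 5. Discussion

Universality theorems show that Lipschitz constraints need not reduce expressivity when size is unlimited. At polynomial size, and under (H), they cost a factor $d^{1/2-o(1)}$ in the Euclidean norm. No new layer and no stronger relaxation can remove this cost. Gaussian smoothing, which does not inspect the network at all, already has the optimal exponent.

The result has limits. The tasks are algebraic worst cases and say nothing directly about natural data. The hard members of the family depend on the architecture, as they must, since an architecture can contain any one fixed target. The degree of the polynomial size bound for the targets may depend on $\varepsilon$. The theorems are conditional, but Theorem 5 shows that an unconditional proof of its lower bound would itself establish (H).

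Two quantitative questions remain. One is to close the $d^{o(1)}$ gap. The other concerns small errors: the slack of smoothing grows like $1/\delta$, and we do not know whether this is necessary. For architecture design, the theorems suggest looking for structural classes of targets on which certification is efficient.

## References

- Adleman. Two theorems on random polynomial time. FOCS, 1978.
- Anil, Lucas, Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- Baader, Mirman, Vechev. Universal approximation with certified networks. ICLR, 2020.
- Blum, Dick, Manoj, Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- Brau, Piras, Pintor, Biggio. Lipschitz thinking: ten years of certifiable-by-design robust neural networks. arXiv:2610.06252, 2026.
- Bubeck, Lee, Price, Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
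- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Degwekar, Nakkiran, Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.
- *Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038, 2027.
- Furuya, Murari, Schönlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.
- Goldreich, Goldwasser. On the limits of nonapproximability of lattice problems. JCSS, 2000.
- Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Guruswami, Umans, Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.
- Jordan, Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. NeurIPS, 2020.
- Katz, Barrett, Dill, Julian, Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.
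- Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Massey. Shift-register synthesis and BCH decoding. IEEE Trans. Inf. Theory, 1969.
- Murari, Furuya, Schönlieb. Approximation theory for 1-Lipschitz ResNets. NeurIPS, 2025.
- Murari, Furuya, Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026 (cited from memory).
- Parvaresh, Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.
- Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci., 1984.
- Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
- Shoup. New algorithms for finding irreducible polynomials over finite fields. Math. Comp., 1990.
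- Virmaux, Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS, 2018.
- Wang, Albarghouthi, Prakriya, Jha. Interval universal approximation for neural networks. POPL, 2022.
- Welch, Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
- Woerdeman. Minimal rank completions for block matrices. Linear Algebra Appl., 1989.
- Yang, Duan, Hu, Salman, Razenshteyn, Li. Randomized smoothing of all shapes and sizes. ICML, 2020.
- Yap. Some consequences of non-uniform conditions on uniform classes. Theor. Comput. Sci., 1983.

## A. Proof of Lemma 4

By decreasing $\delta$, we may assume it is rational. Malformed parameters define the zero function.

**(1)** Let $\theta$ encode a ReLU network $f$ and a rational interval $J$ of length $B\le d$. If $B=0$, let $M_\theta$ be the corresponding constant. Otherwise put
$$M_\theta(x)=\mathbb E\,\Pi_J f\big(\Pi_{[0,1]^d}(x+\sigma Z)\big),\qquad\sigma=\frac{\delta B}{\big\lceil d^{1/p}\sqrt{2\log(2d)}\,\big\rceil},$$
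where $Z$ is a standard Gaussian vector and $\Pi$ denotes clipping.

The laws of $x+\sigma Z$ and $x'+\sigma Z$ are at total variation distance at most $\|x-x'\|_2/\sigma$. Thus, for every $\theta$,
$$|M_\theta(x)-M_\theta(x')|\le\frac B\sigma\,d^{\max\{0,\,1/2-1/p\}}\|x-x'\|_p.$$
This is the stated slack. Monte Carlo evaluation to error $1/t$ needs polynomially many samples, since $B\le d$. Polynomially many bits of precision suffice, since $f$ is $2^{|\theta|^{O(1)}}$-Lipschitz. This gives (B).

If $f$ is 1-Lipschitz, take $J$ to be its range. The endpoints are values of linear programs over linear regions of $f$, so they have polynomial length. Then
$$|M_\theta(x)-f(x)|\le\sigma\,\mathbb E\|Z\|_p\le\sigma d^{1/p}\sqrt{2\log(2d)}\le\delta\operatorname{osc}f.$$

On $\mathcal P_d$, apply $f$ to the sorted noisy tokens and take $\sigma=\delta B$. The error is at most $\sigma$. Sorted token vectors satisfy $\|x-x'\|_2\le d\,W_1$, so the slack is at most $d/\delta$.

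**(2)** Call a network *bad* if it has an activation pattern with the following two properties. The corresponding polyhedron in the cube has nonempty interior, and the dual norm of the gradient on it, computed to error $\delta/4$, exceeds $1+\delta/2$. Given the pattern, both properties can be checked efficiently, so the bad networks form a language in $\mathsf{NP}/\mathrm{poly}$. No 1-Lipschitz network is bad, and every network that is not bad is $(1+\delta)$-Lipschitz.

If (H) fails, the complementary language is also in $\mathsf{NP}/\mathrm{poly}$. Let $\theta$ consist of a network $f$ and a proof that it is not bad. If the proof is valid, put
$$M_\theta=f(0)+\frac{f-f(0)}{1+\delta},$$
and otherwise put $M_\theta=0$. This architecture has slack $1$, and its error is at most $\delta\operatorname{osc}f$. ∎

## B. Proof of Lemma 9

We use the extension of Lovász (1983),
$$\psi(x)=\int_0^1g\big(\mathbf 1[x_1>t],\dots,\mathbf 1[x_d>t]\big)\,\mathrm dt.$$
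It agrees with $g$ on $\{0,1\}^d$, takes values in $[0,R]$, and satisfies
$$|\psi(x)-\psi(x')|\le\sum_i\int_0^1\big|\mathbf 1[x_i>t]-\mathbf 1[x'_i>t]\big|\,\mathrm dt\le\|x-x'\|_1.$$

To compute $\psi$, clip $x$ to the cube and sort its coordinates using maxima and minima. This gives $1=z_0\ge z_1\ge\dots\ge z_d\ge z_{d+1}=0$. Put $\ell_j=z_j-z_{j+1}$ and $b^j_i=\mathbf 1[x_i\ge z_j]$. Then
$$\psi(x)=\sum_{j=0}^d\ell_j\,g(b^j),\qquad\ell_jb^j_i=\min\{x_i,z_j\}-\min\{x_i,z_{j+1}\}.$$
For each $j$, simulate the circuit for $g$ with the two truth values $0$ and $\ell_j$. Conjunction is the minimum, and negation is $u\mapsto\ell_j-u$. Summing the output bits with their binary weights gives $\ell_jg(b^j)$, also when $\ell_j=0$. Maxima and minima are exact ReLU operations, so the resulting network has polynomial size. ∎

## C. Proof of Lemma 10

We give short proofs of unsatisfiability for all formulas of large size $n$. If $C_1=\emptyset$, the formula is unsatisfiable by Lemma 8(1), and we accept. Assume from now on that $C_1\ne\emptyset$, and put $\eta=d^{-A}$.

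**Step 1: a gap in accuracy.** If $\Phi$ is unsatisfiable, some $\theta$ with $|\theta|\le d^A$ has accuracy at least $\frac12+\eta$, by assumption. If $\Phi$ is satisfiable, take $z\in C_1$ of weight at most $d^\varepsilon$. The map $x\mapsto x+z$ is a bijection from $C_0$ to $C_1$. For each $x$, at most one of $(\theta,x,0)$ and $(\theta,x+z,1)$ belongs to $\mathcal S$. Hence every $\theta$ has accuracy at most $\frac12$.

**Step 2: fixing the samples.** Compute a $d\times d$ matrix $E_\Phi$ with image $C_0$ and a vector $z_\Phi\in C_1$. A uniform seed $(b,u)\in\mathbb F_2\times\mathbb F_2^d$ gives a uniform label $b$ and a uniform point $E_\Phi u+bz_\Phi$ of $C_b$.

There are at most $2^{n^{O(1)}}$ pairs $(\Phi,\theta)$ with $|\theta|\le d^A$. By Hoeffding's inequality and a union bound, some list of $n^{O(1)}$ seeds estimates the accuracy to within $\eta/3$ for all of these pairs at once. Use this list as advice.

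**Step 3: the proof system.** A proof consists of such a $\theta$, together with proofs of membership in $\mathcal S$ for at least a fraction $\frac12+\frac\eta2$ of the labelled samples. By Steps 1 and 2, a proof exists exactly when $\Phi$ is unsatisfiable. Thus a coNP-complete language lies in $\mathsf{NP}/\mathrm{poly}$. ∎

## D. Proof of Lemma 11

Since $D_c\xi_\beta=0$, for every $j\ge1$ we have
$$G_{c,\beta}^j(y)=D_c^j(y)+\xi_\beta.\tag{3}$$

**(1)** The map $D_c$ annihilates $\xi_i$ for $i\in c$, and multiplies every other $\xi_i$ by an element of $\mathbb F_s^\times$. Hence $D_c^{s-1}(y)=\sum_{i\notin c}w_i\xi_i$, and (3) gives the claim.

**(2)** Suppose $\beta_i\ne\beta'_i$ for a common variable $i$. Let $\mathbb L$ be a finite field containing $\mathbb K$ and $y$. Choose a common period $j$ large enough that Fitting's decomposition
$$\mathbb L=\ker D_i^j\oplus\operatorname{im}D_i^j$$
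holds. By (3) and commutativity,
$$\xi_\beta-\xi_{\beta'}=D_{c'}^j(y)-D_c^j(y)\in\operatorname{im}D_i^j.$$
For $l\ne i$, the element $\xi_l$ is an eigenvector of $D_i$ with nonzero eigenvalue, so it also lies in this image. It follows that $\xi_i\in\operatorname{im}D_i^j$. But $\xi_i$ is a nonzero element of the kernel, a contradiction. ∎

## E. Proof of Lemma 12

For a recurrent functional $e$, let $B_e$ be the monic generator of the ideal
$$\{B:e(BP)=0\text{ for all }P\}.$$
Its degree is the *order* of $e$, and its set of roots in $\overline{\mathbb K}$ is the *support* of $e$. The support is empty only if $e=0$. For a polynomial $G$, put $(G_\sharp e)(P)=e(P\circ G)$. We use three facts.

- **(F1)** $B_{e+e'}$ divides $B_eB_{e'}$.
- **(F2)** $B_{G_\sharp e}$ divides $\chi(Y)=\prod_y(Y-G(y))$, where $y$ runs over the roots of $B_e$ with multiplicity. Indeed, $B_e$ divides $\chi\circ G$. The polynomial $\chi\in\mathbb K[Y]$ is computable, being the characteristic polynomial of multiplication by $G$ modulo $B_e$.
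- **(F3)** A functional of order at most $L$ is zero if it vanishes on $\mathbb K[Y]_{<L}$. It can be computed, together with $B_e$, in polynomial time from its values on $1,Y,\dots,Y^{2L-1}$ (Massey, 1969).

The *defects* of a tuple $(e_\iota)_{\iota\in I}$ of recurrent functionals are
$$\partial_ce=e_0-\sum_\beta e_{c,\beta,0},\qquad\partial_{c,\beta,t}\,e=e_{c,\beta,t+1}-(G_{c,\beta})_\sharp e_{c,\beta,t}.$$
For $Z\subset\overline{\mathbb K}$ and $L\ge1$, put
$$O_L(Z)=\bigcup_{c,\beta}\ \bigcup_{0\le j\le sL}G_{c,\beta}^j(Z).$$

**Step 1: locating the supports.** Suppose every $e_\iota$ has order at most $L$, and let $Z$ be the union of the supports of the defects. We claim that
$$\operatorname{supp}e_\iota\subset O_L(O_L(Z))\qquad\text{for all }\iota\in I.\tag{4}$$

Fix $(c,\beta)$ and write $G=G_{c,\beta}$. By (F1) and (F2),
$$\operatorname{supp}e_{c,\beta,t+1}\subset Z\cup G(\operatorname{supp}e_{c,\beta,t}).\tag{5}$$
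Starting from $y\in\operatorname{supp}e_{c,\beta,0}$, use (5) to take successive preimages around the cycle. If we meet $Z$ within $sL$ steps, then $y\in O_L(Z)$. Otherwise some point repeats, because the supports along the cycle contain at most $(s-1)L$ points in total. That point is periodic, and so is its forward image $y$. We have shown:
$$\text{each }y\in\operatorname{supp}e_{c,\beta,0}\text{ lies in }O_L(Z)\text{ or is periodic for }G_{c,\beta}.\tag{6}$$

Let $y\in\operatorname{supp}e_0$. By Lemma 11(2), the local assignments for which $y$ is periodic extend to a single global assignment. Since $\Phi$ is unsatisfiable, there is a clause $c$ such that $y$ is periodic for no $G_{c,\beta}$. The identity $e_0=\partial_ce+\sum_\beta e_{c,\beta,0}$ and (6) give $y\in O_L(Z)$.

Next let $y\in\operatorname{supp}e_{c,\beta,0}$ be periodic for $G_{c,\beta}$. By Lemma 11(2), it is not periodic for any $G_{c,\beta'}$ with $\beta'\ne\beta$. The identity
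$$e_{c,\beta,0}=e_0-\partial_ce-\sum_{\beta'\ne\beta}e_{c,\beta',0},$$
the previous paragraph and (6) again give $y\in O_L(Z)$.

Thus $e_0$ and all the $e_{c,\beta,0}$ are supported in $O_L(Z)$. Applying (5) at most $s-2$ times proves (4).

Taking $Z=\emptyset$ shows that a tuple with zero defects is zero. Since $L$ was arbitrary, *a tuple of recurrent functionals is determined by its defects*.

**Step 2: computing the defects.** Now let $L=2R$, and let $e_\iota$ be the recurrent extension of $\tilde\lambda_\iota-\lambda_\iota$. Since $\lambda$ satisfies (2), the known tuple $\tilde\lambda$ determines $\partial_ce$ in degrees below $H$, and $\partial_{c,\beta,t}\,e$ in degrees below $H/s^3$. These defects have orders at most $8L$ and $2L$ respectively. Our parameters satisfy $16L\le H$ and $4L\le H/s^3$. By (F3), we can compute every defect as a functional on all of $\mathbb K[Y]$.

**Step 3: solving for the errors.** Using (F2), compute a nonzero polynomial that vanishes on $O_L(O_L(Z))$, and let $B$ be its $L$-th power. The degree of $B$ is polynomial in $n$. By (4), each $e_\iota$ vanishes on the multiples of $B$.

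A functional with this property is specified by $\deg B$ values. Take these values as unknowns, and require the defects to be those computed in Step 2. By (F1)–(F3), it suffices to impose each equality on the powers $Y^j$ with $j<8\deg B+8L$. This is a linear system of polynomial size. The tuple $e$ solves it, and by Step 1 it is the only solution. Subtracting $e$ from $\tilde\lambda$ gives $\lambda$. ∎

## F. Proof of Lemma 13

**(1)** Write $\mathbb K=\mathbb F_q(\zeta)$. For $0\le i<m$, choose $f_i\in\mathbb F_q[X]$ of degree less than $k$ with $f_i(\zeta)=y^{h^i}$. If every $\nu_i<3h$, the polynomial $\prod_if_i^{\nu_i}$ has degree less than $3hmk\le q$. Let $(\ell_a)_{a\in\mathbb F_q}$ be the Lagrange basis for the nodes $\mathbb F_q$. Interpolation gives
$$y^{|\nu|_h}=\prod_if_i(\zeta)^{\nu_i}=\sum_{a\in\mathbb F_q}\ell_a(\zeta)\prod_if_i(a)^{\nu_i}.$$
Place the weight $\ell_a(\zeta)$ at the point $(f_0(a),\dots,f_{m-1}(a))\in\mathbb F_q^m$, adding weights at coinciding points. The resulting block represents evaluation at $y$.

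**(2)** Changing $x(v)$ by $a$ adds the matrix $(a\,v^{(j)}v^\nu)_{j,\nu}$, which has rank at most one. This proves the Lipschitz claim.

For computability we use the usual rule for triangular completions (see Woerdeman, 1989). Row $j$ is specified on
$$N_j=\{\nu\in\{0,\dots,2h-1\}^m:|\nu|_h<H-j\},$$
and these sets decrease with $j$. Call row $j$ *new* if, on $N_j$, it is not a linear combination of the earlier rows. Each new row increases the rank of every completion. Conversely, complete the rows in order, extending each row that is not new by its linear combination of earlier rows. In this completion only the new rows increase the rank. Hence $\rho(x,\lambda)$ is the number of new rows, which Gaussian elimination computes.

**(3)** For $Q\in\mathbb K[V]$, put $Q^*(Y)=Q(Y,Y^h,\dots,Y^{h^{m-1}})$. Call a pair $(Q,\omega)$ *admissible of degree $j$*, where $j\le R$, if
$$Q=V^{(j)}+\sum_{i<j}b_iV^{(i)}$$
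and $\omega$ is a functional on $\mathbb K[Y]_{<H-j}$ with
$$\langle x,QV^\nu\rangle=\omega(Y^{|\nu|_h})\qquad\text{for all }\nu\in N_j.$$
For fixed $j$ these conditions are linear in the $b_i$ and in $\omega$. We can therefore find an admissible pair whenever one exists. If none exists, output zero. Otherwise $Q^*$ is monic of degree $j$, and we output
$$\tilde\lambda(P)=\omega(P\operatorname{div}Q^*),$$
where $\operatorname{div}$ denotes the quotient in polynomial division.

Suppose $\rho(x,\lambda)\le R$. One of the $R+1$ rows is not new. Its linear relation gives an admissible pair $(Q_0,\omega_0)$, of some degree $j_0\le R$, with $\omega_0(P)=\lambda(Q_0^*P)$. In particular, the algorithm finds some admissible pair $(Q,\omega)$.

Let $j+j_0+u<H$. All exponents of $Q_0V^{(u)}$ lie in $N_j$, and all exponents of $QV^{(u)}$ lie in $N_{j_0}$. Using the admissibility of each pair in turn,
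$$\tilde\lambda(Q^*Q_0^*Y^u)=\omega(Q_0^*Y^u)=\langle x,QQ_0V^{(u)}\rangle=\omega_0(Q^*Y^u)=\lambda(Q^*Q_0^*Y^u).$$
So $\tilde\lambda-\lambda$ vanishes on every multiple of $Q^*Q_0^*$ of degree less than $H$. It is therefore the restriction of the functional
$$P\mapsto(\tilde\lambda-\lambda)(P\bmod Q^*Q_0^*),$$
which is recurrent of order at most $j+j_0\le2R$. ∎
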